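\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title[Surrogate and Monte Carlo errors multiply]{Surrogate and Monte Carlo Errors Multiply: Pushed-Forward Measures of Smooth Models with Infinitely Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wasserstein distance, uncertainty quantification, density estimation, polynomial chaos, hypercontractivity.}
\subjclass[2020]{65C05, 65D40, 65Y20, 60E15.}

\begin{abstract}
A model $f$ with a random input of law $\varrho$ has the output law $f_*\varrho$, which is to be computed from $N$ evaluations of $f$. Replacing $f$ by a surrogate $g$ causes a Wasserstein-1 error of at most $\|f-g\|_1$. We show that this error can be multiplied by almost the Monte Carlo factor $N^{-1/2}$. Suppose that $f$ has countably many independent uniform inputs, or countably many Gaussian ones, and a fixed finite number of outputs. Suppose also that its polynomial chaos coefficients satisfy a weighted summability condition, which holds for the standard affine and lognormal diffusion problems. Then for any surrogate of bounded $L^2$ norm, any fixed $\delta,A>0$ and all large $N$, a randomized algorithm has expected error at most $N^{-1/2+\delta}\|f-g\|_1+N^{-A}$.

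For holomorphic functions of uniform inputs with weights $j^{-\alpha}$, $\alpha>1$, we deduce that the optimal worst-case rate is $N^{-\alpha+o(1)}$, against $N^{-\alpha+1/2+o(1)}$ for deterministic algorithms. If the Jacobian of such a function has full rank at one point, its output density is recovered in $L^1$ at the rate $N^{-1/2+\delta}$, however degenerate the function is elsewhere. In the worst case, $1/2$ is the best exponent that does not depend on the size of the Jacobian, and for deterministic algorithms the best such exponent is $0$. The proofs rest on a way of producing polynomially many weakly dependent samples of $f$ from $N^{\delta}$ evaluations. All results are asymptotic, and only evaluations of $f$ are counted.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation}
Let $\Omega=[-1,1]^{\mathbb N}$ with the product $\varrho$ of uniform probability measures, or $\Omega=\R^{\mathbb N}$ with the product $\varrho$ of standard Gaussian measures. A model $f:\Omega\to\R^m$ has the output law $\mu=f_*\varrho$. Each evaluation of $f$ is expensive, and we can afford $N$ of them. How accurately can $\mu$, or its probability density function (PDF) $p_\mu$, be computed?

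There are two standard answers. One builds a surrogate $g\approx f$ and returns $g_*\varrho$. The other samples $f$ at random and returns a histogram. Sagiv \cite{sagiv20} proposed to analyze the first in the Wasserstein distance, through the inequality
\begin{equation}\label{eq:plugin}
W_1(f_*\varrho,g_*\varrho)\le\|f-g\|_{L^1(\varrho)},
\end{equation}
and compared it with the second. Inequality \eqref{eq:plugin} holds in our setting too, because $(f,g)_*\varrho$ is a coupling. It leaves open whether either method is optimal, and it gives no information on densities. We address both questions for the smooth infinite-dimensional models used in uncertainty quantification (UQ).

\subsection{Motivation}
Consider $f(x)=\sum_j c_jx_j$ with unknown coefficients of size $j^{-\alpha}$. With $N$ evaluations we can find $N$ of them, and the remaining part of $f$ has size $N^{1/2-\alpha}$. That part influences $\mu$ mainly through its variance, which random sampling finds with relative error $N^{-1/2}$. This suggests that $\mu$ can be computed with error $N^{-\alpha}$, although $f$ cannot.

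For a single statistic $\int\phi\,d\mu$ with $\phi$ Lipschitz, such a gain is classical: one samples the difference $\phi(f)-\phi(g)$. The distance $W_1$, however, is a supremum over all $\phi$. Suppose that $f$ and $g$ take values in $[-1,1]$, and apply the same idea to the cumulative distribution function (CDF). The standard variance bound gives the error
\[
\int_{-1}^1\Big(\frac{\varrho(y\text{ lies between }f\text{ and }g)}{N}\Big)^{1/2}dy\le\Big(\frac{2\|f-g\|_1}{N}\Big)^{1/2}.
\]
Half of the surrogate's exponent is lost. Several outputs make matters worse, since a measure with $N$ atoms is at $W_1$ distance $\gtrsim N^{-1/m}$ from a law with a density on $\R^m$ \cite{dudley}.

Densities are harder still. The law of $x_1^\ell$ puts mass of order $\tau^{1/\ell}$ within distance $\tau$ of the origin. To reach an $L^1$ error of $N^{-1/2}$ with equal bins, one needs about $N^{\ell/2}$ of them, far more than $N$ samples can fill. Our remedy is to produce that many samples from $N$ evaluations.

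\subsection{Relevant literature}
Convergence of the PDFs of surrogates was studied in \cite{bjw,dfs}, and for generalized polynomial chaos (gPC) in \cite{sagiv22}, in a fixed finite dimension. Sampling estimators of CDFs and PDFs are analyzed in \cite{cg,gnr}, with rates that depend on the smoothness of the density. Conditional Monte Carlo \cite{lpb} and preintegration \cite{gks} smooth the problem by integrating out a suitable variable. In particular, Gilbert, Kuo and Srikumar \cite{gks} obtain the rate $N^{-1+\epsilon}$ for values of the CDF and PDF of a scalar output that is strictly monotone in one Gaussian parameter. They note that their method does not extend to uniform parameters. Our density rate is slower than theirs, but it needs no monotonicity, and it is the best that holds in this generality.

The approximation of $f$ itself is well understood. For $(b,\varepsilon)$-holomorphic functions \cite{ccs} with $b\in\ell^q$, $q<1$, the optimal $L^2$ exponent is $1/q-1/2$, and point values attain it \cite{adm1,adm2}. Together with \eqref{eq:plugin}, this gives the same exponent for $\mu$. Gaining a further $1/2$ for one integral by a control variate goes back to Bakhvalov; see \cite{novak}.

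Our method borrows from theoretical computer science. Evaluating a polynomial through its restriction to a random low-dimensional set is the idea of random self-reducibility \cite{bf}. Sampling with pairwise independent points is studied in \cite{chg}. Klartag and Regev \cite{kr} used hypercontractivity to show that a random subsphere samples even very small sets well, and Ghazi, Kamath and Raghavendra \cite{gkr} restricted Gaussian polynomials to random subspaces. To our knowledge, the combination in Theorem~\ref{thm:sampler}, its construction for uniform inputs, and its consequences for output laws are new.

\subsection{Distances and model classes}
We use the dual formula
\[
W_1(\mu,\mu')=\|\mu-\mu'\|_*,\qquad \|\sigma\|_*:=\sup\Big\{\int\phi\,d\sigma:\ \mathrm{Lip}(\phi)\le1\Big\}.
\]
For $m=1$ this is the $L^1$ distance between the CDFs. The total variation distance $\TV$ is normalized to equal the $L^1$ distance between the PDFs when they exist.

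An \emph{algorithm} evaluates $f$ at no more than $N$ points, possibly chosen adaptively, and returns a probability measure $\hat\mu$. All its steps are measurable. For a class $\mathcal F$ and a distance $D$, let
\[
e_N^{\rm ran}(\mathcal F,D)=\inf\ \sup_{f\in\mathcal F}\E\,D(\hat\mu,f_*\varrho),
\]
where the infimum is over randomized algorithms. Define $e_N^{\rm det}$ in the same way with deterministic ones.

\medskip\noindent{\bf The class $\cS$.} Let $\psi_\n$ be the orthonormal tensor Legendre or Hermite polynomials of $\varrho$, indexed by finitely supported sequences $\n=(n_j)_{j\ge1}$ of nonnegative integers. Write $\hat f_\n=\int f\psi_\n\,d\varrho$. For $B\in\mathbb N$ put
\[
\langle\n\rangle_B=\prod_{j\ge1}(j+1)^{\min(n_j,B)}\max(1,n_j/B)^B .
\]
Fix $\gamma>0$ and positive constants $K_1,K_2,\dots$. The class $\cS$ consists of the Borel maps $f\in L^2(\varrho;\R^m)$ with
\begin{equation}\label{eq:S}
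\sum_\n\langle\n\rangle_B^{2\gamma}\,|\hat f_\n|^2\le K_B^2\qquad\text{for every }B\in\mathbb N .
\end{equation}
Informally, $f$ is smooth in each variable, and the influence of $x_j$ decays like some power of $j$. The exponent $\gamma$ may be arbitrarily small, and $K_B$ may grow arbitrarily fast.

\medskip\noindent{\bf The classes $\cH$ and $\cH_v$.} Let $\varrho$ be uniform, and let $b_j=b_1j^{-\alpha}$ with $b_1>0$ and $\alpha>1$. Denote by $\mathcal E_R$ the open Bernstein ellipse with foci $\pm1$ and sum of semiaxes $R>1$. The class $\cH$ consists of the continuous maps $f:\Omega\to\R^m$ with the following property. Whenever $S\subset\mathbb N$ is finite,
\begin{equation}\label{eq:adm}
\sum_{j\in S}b_j(R_j-1)\le1,
\end{equation}
and the variables outside $S$ are fixed, $f$ extends holomorphically to $\prod_{j\in S}\mathcal E_{R_j}$ with $|f|\le1$. This is a normalized form of $(b,\varepsilon)$-holomorphy \cite{ccs}. We show in Lemma~\ref{lem:coef} that $\cH\subset\cS$ for suitable $\gamma$ and $K_B$.

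For $v>0$, let $\cH_v$ be the set of $f\in\cH$ for which some $m\times m$ minor of the Jacobian has modulus at least $v$ at \emph{some} point. For $m=1$, every nonconstant $f\in\cH$ belongs to some $\cH_v$.

Throughout, constants and the meaning of ``large $N$'' may depend on $m$, on the parameters of the class, and on $\delta$ and $A$. They do not depend on $f$ or $g$.

\subsection{Structure of the paper}
Sec.~\ref{sec:main} states the upper bounds (Theorems~\ref{thm:sampler}--\ref{thm:hol}) and the matching lower bounds (Theorem~\ref{thm:low}). Sec.~\ref{sec:pf} contains the proofs. Sec.~\ref{sec:app} treats affine and lognormal diffusion and failure probabilities, and discusses the limitations of the results.

\section{Main Results}\label{sec:main}

\subsection{Upper bounds}
The first theorem turns $N$ evaluations into a much larger sample, which resolves events of polynomially small probability.

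\begin{theorem}\label{thm:sampler}
Let $\varrho$ be uniform or Gaussian, $0<\delta<1/2$ and $A\ge1$. For all large $N$ there are $N'\le N^{A+2}$ random points $x^1,\dots,x^{N'}$, each of law $\varrho$, with the following properties.
\begin{enumerate}
\item[(i)] The measure $\hat\varrho=\frac1{N'}\sum_i\delta_{x^i}$ satisfies, for every Borel set $E\subset\Omega$,
\[
\E\,|\hat\varrho(E)-\varrho(E)|\le N^{-1/2+\delta}\varrho(E)+N^{-A}.
\]
\item[(ii)] From the values of $f$ at no more than $N$ of these points, selected independently of $f$, one can compute vectors $z_1,\dots,z_{N'}$ such that, for every $f\in\cS$,
\[
\E\max_i|z_i-f(x^i)|\le N^{-A}.
\]
\end{enumerate}
\end{theorem}

For $N$ independent samples, the usual bound in (i) would be $N^{-1/2}\varrho(E)^{1/2}$. Without the square root, the bound can be summed over a very fine partition at no loss. This gives our main result.

\begin{theorem}\label{thm:main}
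Let $\varrho$ be uniform or Gaussian, $0<\delta<1/2$ and $A\ge1$. For all large $N$ there are nonadaptive randomized algorithms, using at most $N$ evaluations of $f$, with the following guarantees for every $f\in\cS$.
\begin{enumerate}
\item[(i)] Given any Borel surrogate $g:\Omega\to\R^m$ with $\|g\|_2\le N$, they return a probability measure $\hat\mu$ with
\[
\E\,W_1(\hat\mu,\mu)\le N^{-1/2+\delta}\,\|f-g\|_1+N^{-A}.
\]
\item[(ii)] They return a PDF $\hat p$ such that, if $\mu$ has a density,
\[
\E\,\|\hat p-p_\mu\|_1\le N^{-1/2+\delta}+\sup_{|h|\le N^{-A}}\|p_\mu(\cdot+h)-p_\mu\|_1 .
\]
\item[(iii)] For any Borel set $G\subset\R^m$, they return a number $\hat P$ with
\[
\E\,|\hat P-\mu(G)|\le N^{-1/2+\delta}\mu(G)+\mu\{z:\operatorname{dist}(z,\partial G)\le N^{-A}\}+N^{-A}.
\]
\end{enumerate}
\end{theorem}

Part (i) is inequality \eqref{eq:plugin} multiplied by almost the Monte Carlo factor. It assumes nothing about the regularity of $\mu$, and its exponent does not depend on $m$. In part (ii), $A$ is arbitrary. Hence any H\"older modulus of continuity of $p_\mu$ in $L^1$, however weak, gives the rate $N^{-1/2+\delta}$. For the holomorphic classes we obtain the following rates.

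\begin{theorem}\label{thm:hol}
Let $\varrho$ be uniform, $\alpha>1$ and $\delta,v>0$. For all large $N$,
\[
e_N^{\rm det}(\cH,W_1)\le N^{-\alpha+1/2+\delta},\qquad
e_N^{\rm ran}(\cH,W_1)\le N^{-\alpha+\delta},\qquad
e_N^{\rm ran}(\cH_v,\TV)\le N^{-1/2+\delta}.
\]
\end{theorem}

The first bound follows from \eqref{eq:plugin} and known approximation results, and is included for comparison.

\subsection{Lower bounds}
Adaptive algorithms cannot improve these exponents.

\begin{theorem}\label{thm:low}
Let $\varrho$ be uniform and $\alpha>1$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that, for all large $N$,
\[
e_N^{\rm det}(\cH,W_1)\ge cN^{-\alpha+1/2},\qquad e_N^{\rm ran}(\cH,W_1)\ge cN^{-\alpha}/\log N .
\]
\item[(ii)] For every $\delta>0$ there is $v>0$ such that, for all large $N$,
\[
e_N^{\rm det}(\cH_v,\TV)\ge N^{-\delta},\qquad e_N^{\rm ran}(\cH_v,\TV)\ge N^{-1/2-\delta}.
\]
\end{enumerate}
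\end{theorem}

The optimal exponents are therefore as follows.
\[
\begin{array}{l|cc}
&\text{deterministic}&\text{randomized}\\\hline
\text{law in }W_1\text{, on }\cH&\alpha-\frac12&\alpha\\[2pt]
\text{PDF in }L^1\text{, exponent valid on every }\cH_v&0&\frac12
\end{array}
\]
The proof of (i) uses only one value of the characteristic function of $\mu$. So, up to a factor $N^{o(1)}$, the whole joint law of $m$ outputs is no harder to compute than the hardest single Lipschitz statistic.

\section{Proofs of main results and technical discussion}\label{sec:pf}

\subsection{Proof of Theorem \ref{thm:sampler}}
The sample consists of independent blocks. Each block is a finite set on a random surface of dimension $O(\log N)$ in $\Omega$. This dimension is large enough for any two points of the block to be weakly dependent, and small enough for $f$ to be interpolated on the block from $N^\delta$ values.

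Put
\[
Q=\lceil N^{A+1}\rceil,\qquad \theta=\frac{\delta}{4(A+1)},\qquad k=\lceil5\theta^{-2}\log Q\rceil .
\]
Fix a set $\cC$ of $Q$ unit vectors in $\R^k$ with $|\langle\omega,\omega'\rangle|\le\theta$ for $\omega\ne\omega'$. Such a set exists: by Hoeffding's inequality, $Q$ independent normalized sign vectors fail with probability at most $Q^2e^{-k\theta^2/2}<1$. Note that $|\omega-\omega'|\ge1$.

A block is a family $(x(\omega))_{\omega\in\cC}$ of points of $\Omega$, defined as follows. All the random vectors introduced here are independent.
\begin{itemize}
\item \emph{Gaussian inputs.} Let $x_j(\omega)=\langle a_j,\omega\rangle$, where the $a_j$ are standard Gaussian vectors in $\R^k$.
\item \emph{Uniform inputs.} Let $\Rot(u,\varphi)$ be the rotation of $\R^3$ about the axis $u$ by the angle $\varphi$. Let $x_j(\omega)$ be the third coordinate of
\begin{equation}\label{eq:rot}
\Rot(u_{jr},\langle a_{jr},\omega\rangle)\cdots\Rot(u_{j1},\langle a_{j1},\omega\rangle)\,\xi_j ,
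\end{equation}
where $\xi_j$ and $u_{jt}$ are uniform on the sphere $S^2$, and the $a_{jt}$ are standard Gaussian vectors in $\R^k$. The integer $r=r(\theta)$ is chosen so large that
\begin{equation}\label{eq:r}
\sum_{\ell\ge1}(2\ell+1)\Big(\frac{2.6}{2\ell+1}\Big)^r\le\theta .
\end{equation}
\end{itemize}
The vector \eqref{eq:rot} is uniform on $S^2$, so its third coordinate is uniform on $[-1,1]$. Thus in both cases each $x(\omega)$ has law $\varrho$.

\begin{lemma}\label{lem:pair}
For distinct $\omega,\omega'\in\cC$ and every Borel set $E\subset\Omega$,
\[
\PP\big(x(\omega)\in E,\ x(\omega')\in E\big)\le\varrho(E)^{2-2\theta}.
\]
\end{lemma}

\begin{proof}
Let $p=1/(1-\theta)$ and $(y,y')=(x_j(\omega),x_j(\omega'))$. It suffices to prove
\begin{equation}\label{eq:hyp}
\E\,h(y)h'(y')\le\|h\|_p\|h'\|_p
\end{equation}
for bounded nonnegative functions $h,h'$ of one variable. Indeed, the pairs are independent for different $j$. Applying \eqref{eq:hyp} to one coordinate at a time gives the same inequality for functions of finitely many coordinates. Approximating $E$ in measure by cylinder sets then gives the lemma.

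For Gaussian inputs, $y$ and $y'$ have correlation at most $\theta\le p-1$ in modulus, and \eqref{eq:hyp} is Nelson's hypercontractive inequality \cite{nelson}.

For uniform inputs, we first find the law of $(y,y')$. Let $(\xi,\xi')$ be a random pair in $S^2\times S^2$ whose law is invariant under simultaneous rotations. Let $(u,\varphi,\varphi')$ be independent of it. Replacing the pair by its image under $\Rot(u,-\varphi)$ shows that
\[
\big(\Rot(u,\varphi)\xi,\ \Rot(u,\varphi')\xi'\big)\overset{d}{=}\big(\xi,\ \Rot(u,\varphi'-\varphi)\xi'\big).
\]
If $u$ is uniform and independent of the angles, the new pair is again invariant. By induction, the two vectors \eqref{eq:rot} for $\omega$ and $\omega'$ have the law of the endpoints of an $r$-step random walk on $S^2$, started from the uniform distribution. Each step is a rotation about a uniform axis by an independent angle $\Delta\sim\mathcal N(0,|\omega-\omega'|^2)$.

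The transition operator commutes with rotations, so it acts on the spherical harmonics of degree $\ell$ as a scalar $\lambda_\ell$. Taking traces gives
\[
0\le\lambda_\ell=\frac1{2\ell+1}\sum_{|n|\le\ell}\E\,e^{in\Delta}\le\frac1{2\ell+1}\sum_{n\in\mathbb Z}e^{-n^2/2}\le\frac{2.6}{2\ell+1}.
\]
The normalized Legendre polynomial $\psi_\ell$ of the third coordinate is such a harmonic. Hence $\E\,\psi_\ell(y)\psi_{\ell'}(y')$ equals $\lambda_\ell^r$ if $\ell=\ell'$, and $0$ otherwise. These moments determine the law of $(y,y')$. Its density with respect to the product of the marginals is $1+H$, where
\[
H(y,y')=\sum_{\ell\ge1}\lambda_\ell^r\,\psi_\ell(y)\psi_\ell(y').
\]
Since $\|\psi_\ell\|_\infty^2=2\ell+1$, condition \eqref{eq:r} gives $|H|\le\theta$.

Now normalize $\|h\|_1=\|h'\|_1=1$. By the inequalities of Jensen and Pinsker,
\[
\log\int h^p\ge(p-1)\int h\log h\ge\frac{p-1}2\|h-1\|_1^2 .
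\]
Since $(p-1)/p=\theta$, we get $\|h\|_p^2\ge1+\theta\|h-1\|_1^2$, and likewise for $h'$. The function $H$ has mean zero in each variable, so by Cauchy--Schwarz
\[
\E\,h(y)h'(y')\le1+\theta\|h-1\|_1\|h'-1\|_1\le\|h\|_p\|h'\|_p .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rank}
For large $N$ there is a linear space $W\subset\R^{\cC}$ with $\dim W\le N^\delta$, depending on the block but not on $f$, with the following property. For every $f\in\cS$ there is a random $w\in W^m$ such that
\[
\E\,|f(x(\omega))-w(\omega)|\le CN^{-2A-3}\qquad\text{for all }\omega\in\cC .
\]
\end{lemma}

\begin{proof}
Put $X=N^{(2A+3)/\gamma}$, and fix an integer $B\ge8(2A+3)/(\gamma\delta)$, so that $X^{2/B}\le N^{\delta/4}$. Let
\[
\Lambda=\{\n:\langle\n\rangle_B\le X\},\qquad f_\Lambda=\sum_{\n\in\Lambda}\hat f_\n\psi_\n .
\]
By \eqref{eq:S}, $\|f-f_\Lambda\|_2\le K_BN^{-2A-3}$. Since $x(\omega)$ has law $\varrho$, it remains to approximate $f_\Lambda(x(\omega))$.

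\emph{Counting indices.} The sum $\sum_\n\langle\n\rangle_B^{-2}$ is a product over $j$ of factors $1+O_B(j^{-2})$. It is finite, so $|\Lambda|\le CX^2$. Let $s$ be the largest number of nonzero entries of an index in $\Lambda$. Then $(s+1)!\le X$, and therefore
\begin{equation}\label{eq:s}
s=o(\log N).
\end{equation}
Split each $\n\in\Lambda$ as $\n'+\n''$, where $\n'$ keeps the entries that are at least $B$, and $\n''$ keeps the others. Then $\psi_\n=\psi_{\n'}\psi_{\n''}$. Let $\Lambda'$ be the set of all $\n'$ that occur. We have $\langle\n'\rangle_B^{1/B}=\prod_{n_j'\ne0}(j+1)n_j'/B$, so for large $N$
\[
|\Lambda'|\le X^{2/B}\sum_{\n'\in\Lambda'}\langle\n'\rangle_B^{-2/B}
\le X^{2/B}\prod_{j\ge1}\Big(1+\frac{B^2}{(j+1)^2}\sum_{n\ge B}\frac1{n^2}\Big)\le N^{\delta/2}.
\]

\emph{The space $W$.} Let $L=\lceil\epsilon\log N\rceil$. Since $k\le C\log N$, we can fix $\epsilon>0$ so small that, for large $N$,
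\[
\binom{k+L}{L}\le\big(e(1+k/L)\big)^L\le N^{\delta/2}.
\]
Let $W$ be spanned by the functions $\omega\mapsto\psi_{\n'}(x(\omega))P(\omega)$, where $\n'\in\Lambda'$ and $P$ is a real polynomial of degree at most $L$ on $\R^k$. Then $\dim W\le N^\delta$.

\emph{Gaussian inputs.} The function $\psi_{\n''}(x(\omega))$ is a polynomial in $\omega$ of degree at most $Bs$. By \eqref{eq:s}, $Bs\le L$ for large $N$. So $w=f_\Lambda(x(\cdot))$ belongs to $W^m$.

\emph{Uniform inputs.} By \eqref{eq:rot}, $\psi_{\n''}(x(\omega))$ is a trigonometric polynomial in at most $rs$ angles $\langle a_{jt},\omega\rangle$, of degree less than $B$ in each. For all values of the angles it is bounded by $\|\psi_{\n''}\|_\infty$. It is therefore a sum of at most $(2B)^{rs}$ exponentials $e^{iU(\omega)}$, with coefficients of modulus at most $\|\psi_{\n''}\|_\infty$. Each phase has the form
\[
U(\omega)=\sum_{j,t}l_{jt}\langle a_{jt},\omega\rangle,\qquad l_{jt}\in\mathbb Z,\quad |l_{jt}|<B .
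\]
It is linear in $\omega$. For fixed $\omega\in\cC$ it is a centered Gaussian variable of variance at most $V=rsB^2$.

Replace each $e^{iU}$ by its Taylor polynomial of degree $L-1$. The expected error is at most
\[
\frac{\E|U|^L}{L!}\le\frac{(VL)^{L/2}}{(L/e)^L}=\Big(\frac{e^2V}{L}\Big)^{L/2}.
\]
Making this replacement in all terms of $f_\Lambda$ and taking the real part defines $w\in W^m$. We have $\|\psi_{\n'}\|_\infty\|\psi_{\n''}\|_\infty=\prod_j(2n_j+1)^{1/2}\le\langle\n\rangle_B\le X$. Hence
\[
\E\,|f_\Lambda(x(\omega))-w(\omega)|\le|\Lambda|\,K_B\,X\,(2B)^{rs}\Big(\frac{e^2V}{L}\Big)^{L/2}.
\]
By \eqref{eq:s}, $V/L\to0$, while $L\ge\epsilon\log N$. So the last factor decays faster than every power of $N$. The other factors grow at most polynomially, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sampler}]
Take $M=\lfloor N^{1-\delta}\rfloor$ independent blocks, so that $N'=MQ\le N^{A+2}$ for large $N$.

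(i) If $\varrho(E)<1/Q$, the expected error is at most $2/Q\le N^{-A}$. Otherwise, Lemma~\ref{lem:pair} gives
\[
\operatorname{Var}\hat\varrho(E)\le\frac1M\Big(\frac{\varrho(E)}Q+\varrho(E)^{2-2\theta}\Big)\le\frac{2Q^{2\theta}}M\varrho(E)^2 .
\]
The estimator is unbiased, and $Q^\theta\sqrt{2/M}\le4N^{-1/2+3\delta/4}\le N^{-1/2+\delta}$ for large $N$.

(ii) Consider one block, and let $w_1,\dots,w_d$ be a basis of $W$. Choose $\omega_1,\dots,\omega_d\in\cC$ maximizing $|\det(w_a(\omega_b))|$, breaking ties in a fixed order. By Cramer's rule, the Lagrange basis $\chi_1,\dots,\chi_d\in W$ of these nodes satisfies $|\chi_b|\le1$ on $\cC$. Evaluate $f$ at the $d\le N^\delta$ points $x(\omega_b)$, and set
\[
z(\omega)=\sum_{b=1}^df(x(\omega_b))\chi_b(\omega).
\]
This rule reproduces $W^m$. Therefore, with $w$ from Lemma~\ref{lem:rank},
\[
\max_\omega|z(\omega)-f(x(\omega))|\le(1+N^\delta)\sum_{\omega\in\cC}|f(x(\omega))-w(\omega)| .
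\]
All blocks together use at most $MN^\delta\le N$ evaluations. The expected maximal error is at most $M(1+N^\delta)Q\cdot CN^{-2A-3}=O(N^{-A-1})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Apply Theorem~\ref{thm:sampler} with $\delta/2$ in place of $\delta$, and with $A'=(4m+2)(A+3)$ in place of $A$. Write $\eta=N^{-1/2+\delta/2}$.

(i) Consider the signed measure
\[
\tilde\mu=g_*\varrho+\frac1{N'}\sum_i\big(\delta_{z_i}-\delta_{g(x^i)}\big).
\]
Let $\hat\mu$ minimize $\|\hat\mu-\tilde\mu\|_*$, up to $N^{-A'}$, over probability measures with finite first moment. A measurable choice is the first suitable member of a fixed dense sequence. Then
\begin{equation}\label{eq:proj}
W_1(\hat\mu,\mu)\le2\|\tilde\mu-\mu\|_*+N^{-A'} .
\end{equation}
For a $1$-Lipschitz function $\phi$, put $h_\phi=\phi\circ f-\phi\circ g$. Then $|h_\phi|\le|f-g|$, and
\[
\Big|\int\phi\,d(\tilde\mu-\mu)\Big|\le\Big|\int h_\phi\,d(\hat\varrho-\varrho)\Big|+\max_i|z_i-f(x^i)| .
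\]

Let $T=N^{A+3}$ and $E_0=\{|f|+|g|>T\}$. Partition the complement of $E_0$ into $I\le CT^{4m}$ nonempty Borel sets $E_1,\dots,E_I$, on each of which $f$ and $g$ oscillate by at most $1/T$. This partition is deterministic and is used only in the analysis. Put $d_l=\inf_{E_l}|f-g|\le T$. On $E_l$, the function $h_\phi$ is within $2/T$ of a constant of modulus at most $d_l$. Hence, simultaneously for all $\phi$,
\[
\Big|\int h_\phi\,d(\hat\varrho-\varrho)\Big|\le\sum_{l=1}^Id_l\,|\hat\varrho(E_l)-\varrho(E_l)|+\frac4T+\int_{E_0}|f-g|\,d(\hat\varrho+\varrho).
\]
Take expectations, using $\sum_ld_l\varrho(E_l)\le\|f-g\|_1$ and $\|f\|_2\le K_1$. We obtain
\[
\E\|\tilde\mu-\mu\|_*\le\eta\|f-g\|_1+(IT+1)N^{-A'}+\frac{4+2(K_1+N)^2}{T}=\eta\|f-g\|_1+O(N^{-A-1}).
\]
Together with \eqref{eq:proj}, this proves (i).

(ii) Let $\tau=N^{-A}/\sqrt m$, let $\chi$ be the uniform density on $[0,\tau]^m$, and put
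\[
\hat p(z)=\frac1{N'}\sum_i\chi(z-z_i).
\]
Since $\|\chi(\cdot+h)-\chi\|_1\le2m|h|/\tau$, we have $\E\|\hat p-\chi*f_*\hat\varrho\|_1\le2mN^{-A'}/\tau$. Next, with $E_z=f^{-1}(z-[0,\tau]^m)$,
\[
(\chi*f_*\hat\varrho-\chi*\mu)(z)=\tau^{-m}\big(\hat\varrho(E_z)-\varrho(E_z)\big).
\]
Apply Theorem~\ref{thm:sampler}(i) for $|z|\le2N$, and the trivial bound $2\varrho(E_z)$ for $|z|>2N$. Integrating over $z$ gives
\[
\E\|\chi*f_*\hat\varrho-\chi*\mu\|_1\le\eta+(4N/\tau)^mN^{-A'}+2\varrho(|f|>N)=\eta+O(N^{-2}).
\]
Finally, $\|\chi*p_\mu-p_\mu\|_1$ is at most the supremum in the statement.

(iii) Let $\hat P$ be the fraction of indices $i$ with $z_i\in G$. Suppose that exactly one of $z_i$ and $f(x^i)$ lies in $G$. Then either $\operatorname{dist}(f(x^i),\partial G)\le N^{-A}$, or $|z_i-f(x^i)|>N^{-A}$. By Markov's inequality, the second event has probability at most $N^{A-A'}$. Since $f(x^i)$ has law $\mu$, the claim follows from Theorem~\ref{thm:sampler}(i) with $E=f^{-1}(G)$.
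\end{proof}

\subsection{Proof of Theorem \ref{thm:hol}}
We need two properties of $\cH$. Both are obtained by known methods, and we include the proofs to have uniform constants. The first follows the coefficient estimates of \cite{ccs}. Put
\[
\kappa=1+\frac1{2\sum_jb_j},\qquad u_\n=\sup_{f\in\cH}|\hat f_\n| .
\]

\begin{lemma}\label{lem:coef}
For every $q\in(1/\alpha,1]$ there is $\gamma>0$ such that
\[
\sum_\n\Big(u_\n\prod_j(j+1)^{2\gamma n_j}\Big)^q<\infty .
\]
In particular, $\cH\subset\cS$ for suitable $\gamma$ and $K_B$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $\n$, and let $R_j\ge\kappa$ satisfy \eqref{eq:adm}. Fix the other variables and expand $f$ in Chebyshev polynomials of the variables in $S$. By Cauchy's formula, the coefficient with index $\mathbf l$ has norm at most $2^{|S|}\prod_jR_j^{-l_j}$. Only the indices $\mathbf l\ge\n$ contribute to $\hat f_\n$, each with a factor of modulus at most one. Summing the geometric series gives
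\[
u_\n\le c^{|S|}\prod_{j\in S}R_j^{-n_j},\qquad c=\frac{2\kappa}{\kappa-1}.
\]
Choose $J$ with $\sum_{j>J}(2ecb_j)^q<1$, and write $t=\sum_{j>J}n_j$. For $j\in S$, take $R_j=\kappa$ if $j\le J$, and $R_j=\kappa+n_j/(2tb_j)$ if $j>J$. Then \eqref{eq:adm} holds. Using $t^t\le e^tt!$ and $n_j^{n_j}\ge n_j!$, we get
\[
u_\n\le c^J\prod_{j\le J}\kappa^{-n_j}\cdot\frac{t!}{\prod_{j>J}n_j!}\prod_{j>J}(2ecb_j)^{n_j}.
\]
Choose $\gamma>0$ so small that $(J+1)^{2\gamma}<\kappa$ and $\sigma:=\sum_{j>J}\big(2ecb_j(j+1)^{2\gamma}\big)^q<1$. The $q$th power of a multinomial coefficient does not exceed the coefficient. So, by the multinomial theorem, the sum in the lemma is at most $C\sum_t\sigma^t<\infty$.

For $n>B$ we have $(n/B)^B\le e^{n-B}$. Hence $\langle\n\rangle_B\le\prod_j(j+1)^{2n_j}$ for every $B$, and \eqref{eq:S} follows from the case $q=1$.
\end{proof}

The second lemma uses integration by parts, as is done for laws of polynomials in \cite{bkz}.

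\begin{lemma}\label{lem:besov}
For every $v>0$ there are $C,\beta>0$ such that, for every $f\in\cH_v$, the measure $\mu$ has a density and
\[
\|p_\mu(\cdot+h)-p_\mu\|_1\le C|h|^\beta\qquad\text{for all }h\in\R^m .
\]
\end{lemma}

\begin{proof}
Condition \eqref{eq:adm} allows $R_j=\kappa+1/(2b_j)$ for one variable and $\kappa$ for the others. Cauchy's estimates then give $|\partial_jf|+|\partial_i\partial_jf|\le Cb_j$ on $\Omega$. Each $\partial_jf$ is a uniform limit of difference quotients, so it is continuous.

Let $D_Sf$ be the Jacobian matrix in a set $S$ of $m$ variables, chosen so that $\Delta=\det D_Sf$ has $\max|\Delta|\ge v$. We have $|\partial_j\Delta|\le Cb_j$ for all $j$, and $|\Delta|\le Cb_j$ for $j\in S$. So there is $n=n(v)$ such that $S\subset\{1,\dots,n\}$ and, for every fixed value of $(x_j)_{j>n}$, the maximum of $|\Delta|$ over the first $n$ variables is at least $v/2$.

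The functions of $n$ variables obtained in this way, over all $f\in\cH_v$, form a normal family on $\mathcal E_\kappa^n$ whose closure does not contain $0$. Hence there are $\ell\ge1$ and $c>0$ such that each of them has, at each point of $[-1,1]^n$, a directional derivative of some order $i\le\ell$ with modulus at least $c$. Otherwise a limit function would vanish to infinite order at a point. The lower bound persists, with $c/2$, on a ball of fixed radius.

Cover the cube by boundedly many such balls. On each line in the relevant direction, use the sublevel estimate $|\{|\phi|\le t\}|\le C_i(t/c)^{1/i}$, valid on an interval where $|\phi^{(i)}|\ge c/2$ and $i\ge1$ \cite{ccw}. Balls with $i=0$ contribute nothing for small $t$. By Fubini's theorem,
\[
\varrho(|\Delta|\le t)\le Ct^{1/\ell}\qquad\text{for all }t>0 .
\]

Let $\zeta_0:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For $0<t\le1$ put
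\[
\zeta=\zeta_0(\Delta/t)\prod_{j\in S}\zeta_0\big((1-x_j^2)/t\big).
\]
Then $\int(1-\zeta)\,d\varrho\le Ct^{1/\ell}$. On the support of $\zeta$, the vector field $Y=(D_Sf)^{-1}h$ satisfies $|\operatorname{div}_S(\zeta Y)|\le C|h|/t^2$. For $\phi\in C^1(\R^m)$ with $|\phi|\le1$,
\[
\phi(f+h)-\phi(f)=\int_0^1Y\cdot\nabla_S\big[\phi(f+sh)\big]\,ds
\]
on that support. Multiplying by $\zeta$ and integrating by parts in the variables of $S$ gives
\[
\Big|\int\big(\phi(f+h)-\phi(f)\big)\,d\varrho\Big|\le Ct^{1/\ell}+C|h|/t^2 .
\]
For $0<|h|\le1$, take $t=|h|^{\ell/(2\ell+1)}$. Then the total variation distance between $\mu$ and its translate by $h$ is at most $C|h|^\beta$, with $\beta=1/(2\ell+1)$. For $|h|>1$ this is trivial. In particular, $\mu$ is a total variation limit of its mollifications, so it has a density.
\end{proof}

To construct the surrogate we use the following result.

\begin{theorem*}[Dolbeault, Krieg and Ullrich {\cite[Corollary 4]{dku}}]
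Let $\mathcal F$ be a class of bounded measurable functions on a probability space, separable in the supremum metric. Suppose that its Kolmogorov $n$-widths in $L^2$ are $O(n^{-a})$ with $a>1/2$. Then there are linear algorithms using $n$ fixed function values whose worst-case $L^2$ error on $\mathcal F$ is $O(n^{-a})$.
\end{theorem*}

\begin{proof}[Proof of Theorem \ref{thm:hol}]
We may assume $\delta<1/2$. Choose $q\in(1/\alpha,1)$ with $1/q>\alpha-\delta/3$. By Lemma~\ref{lem:coef}, the $n$th largest of the numbers $u_\n$ is $O(n^{-1/q})$. Projecting on the polynomials with the $n$ largest $u_\n$ shows that the widths of the scalar class are $O(n^{1/2-1/q})$. This class is separable, as a subset of $C(\Omega)$.

Apply the cited theorem to each component and take real parts. With $\lfloor N/2\rfloor$ evaluations we obtain a deterministic surrogate $g$ with
\[
\|f-g\|_1\le\|f-g\|_2\le CN^{-\alpha+1/2+\delta/3}.
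\]
The first bound follows from \eqref{eq:plugin}. For the second, spend the remaining evaluations on Theorem~\ref{thm:main}(i), with $\delta/3$ and $A=\alpha$. For the third, use Theorem~\ref{thm:main}(ii) with $\delta/2$ and $A=1/\beta$, where $\beta\le1$ is given by Lemma~\ref{lem:besov}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
As in the lower bounds for function approximation in \cite{adm1}, we hide a linear function in the variables of index about $N$.

\begin{proof}
Let $a=b_{4N}/4$, and consider
\[
f_c(x)=f_0(x)+\Big(\sum_{j=1}^{2N}c_jx_{2N+j}\Big)e_1,\qquad c\in\R^{2N},\quad\|c\|_\infty\le a .
\]
For (i), take $f_0=0$. For (ii), fix an even integer $\ell>\alpha/\delta$ and take $f_0=\epsilon_0(x_1^\ell,x_2,\dots,x_m)$. Here $\epsilon_0>0$ is so small that $|f_0|\le1/2$ on all polyellipses satisfying \eqref{eq:adm}. On these polyellipses the linear part is at most $a(2N+1/b_{4N})\le1/2$ for large $N$. So $f_c\in\cH$, and in case (ii), $f_c\in\cH_v$ with $v=\epsilon_0^m$.

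Write $\sinc y=(\sin y)/y$. The characteristic function of the first output of $f_c$, at a frequency $t>0$, is
\[
\Phi_0(t)\Psi(c),\qquad\Psi(c)=\prod_{j=1}^{2N}\sinc(tc_j).
\]
In case (i), $\Phi_0=1$. In case (ii), $\Phi_0(t)=\int_0^1e^{it\epsilon_0y^\ell}dy$, so $|\Phi_0(t)|\asymp t^{-1/\ell}$ as $t\to\infty$. This follows by rescaling, because $\int_0^\infty e^{iy^\ell}dy=\Gamma(1+1/\ell)e^{i\pi/(2\ell)}\ne0$.

The function $z\mapsto e^{itz_1}$ is bounded by $1$ and is $t$-Lipschitz. Any output $\hat\mu$ therefore gives an estimate $\hat\Psi=\operatorname{Re}\big(\Phi_0(t)^{-1}\int e^{itz_1}d\hat\mu\big)$ such that, for large $t$,
\begin{equation}\label{eq:red}
W_1(\hat\mu,\mu)\ge t^{-1}|\hat\Psi-\Psi(c)|\ \text{ in case (i)},\qquad
\TV(\hat\mu,\mu)\gtrsim t^{-1/\ell}|\hat\Psi-\Psi(c)|\ \text{ in case (ii)}.
\end{equation}
Each evaluation of $f_c$ reveals one linear functional of $c$.

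\emph{Deterministic algorithms.} Run the algorithm on $c=0$. Its functionals vanish on a subspace of dimension at least $N$. A vertex $c$ of the intersection of this subspace with the cube $[-a,a]^{2N}$ has at least $N$ coordinates equal to $\pm a$. The algorithm gives the same output for this $c$ as for $0$. Take $t=1/(a\sqrt N)\asymp N^{\alpha-1/2}$. Then $\Psi(0)=1$, while
\[
\Psi(c)\le\sinc(N^{-1/2})^N\longrightarrow e^{-1/6}.
\]
So $|\hat\Psi-\Psi|\gtrsim1$ for one of the two inputs. Both deterministic bounds follow from \eqref{eq:red}.

\emph{Randomized algorithms.} Let $\xi$ be a standard Gaussian vector in $\R^{2N}$, and take
\[
c=\frac{a\,\xi}{\log N},\qquad t=\frac{\log N}{a\sqrt N}\asymp N^{\alpha-1/2}\log N .
\]
Extend the algorithm arbitrarily to data that do not come from the class. The event $\mathcal G=\{\|\xi\|_\infty\le\log N,\ |\xi|^2\le3N\}$ has probability $1-o(1)$. On $\mathcal G$ we have $\|c\|_\infty\le a$, and the expansion $\log\sinc y=-y^2/6+O(y^4)$ gives
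\begin{equation}\label{eq:psi}
\Psi(c)=e^{-|\xi|^2/(6N)}+O(N^{-1}\log^4N).
\end{equation}

Condition on the random seed of the algorithm and on its observations. Each functional is determined by the seed and the earlier observations. By induction on the observations, $\xi$ is then a known vector in the span of the functionals, plus a standard Gaussian vector in the orthogonal complement. This complement has dimension at least $N$. So $|\xi|^2$ is a known number plus a chi-squared variable with at least $N$ degrees of freedom, and its conditional density is at most $C/\sqrt N$.

Fix $\epsilon>0$. By \eqref{eq:psi}, for large $N$ the event $\mathcal G\cap\{|\hat\Psi-\Psi(c)|\le\epsilon N^{-1/2}\}$ confines $|\xi|^2$ to an interval of length at most $C\epsilon\sqrt N$ that is determined by $\hat\Psi$. For a small absolute $\epsilon$, this event has probability at most $1/4$. Hence, with probability at least $1/2$, $\mathcal G$ holds and $|\hat\Psi-\Psi(c)|>\epsilon N^{-1/2}$. It follows that
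\[
\sup_{\|c\|_\infty\le a}\E\,|\hat\Psi-\Psi(c)|\ge\tfrac12\epsilon N^{-1/2}.
\]
Both randomized bounds follow from \eqref{eq:red}.
\end{proof}

\section{Consequences for uncertainty-quantification methods}\label{sec:app}

Consider the equation $-\operatorname{div}(a\nabla u)=F$ on a bounded Lipschitz domain, with $F\in H^{-1}$ and $u\in H_0^1$. The coefficient $a$ depends on $x\in\Omega$ through functions $\phi_j$ with $\|\phi_j\|_\infty\le Cj^{-\alpha}$, $\alpha>1$. Let $f(x)$ consist of $m$ bounded linear functionals of $u$.

\subsection{Affine coefficients}
Let $a=\bar a+\sum_jx_j\phi_j$ with $\bar a\in L^\infty$ and uniform inputs, and suppose that $a\ge a_{\min}>0$ for all $x\in\Omega$. For complex parameters in a polyellipse,
\[
\operatorname{Re}a\ge a_{\min}-\sum_j(R_j-1)\|\phi_j\|_\infty .
\]
If $b_1$ is large enough, the right-hand side is at least $a_{\min}/2$ under \eqref{eq:adm}. By the Lax--Milgram lemma, a constant multiple of $f$ then lies in $\cH$; see \cite{ccs}.

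Theorem~\ref{thm:hol} now gives the joint law of the outputs with expected $W_1$ error $O(N^{-\alpha+\delta})$. If the Jacobian has rank $m$ at one point, it also gives the joint PDF with expected $L^1$ error $O(N^{-1/2+\delta})$. For one output, this only requires that $f$ be nonconstant. The lower bounds concern the whole class, so a particular equation may allow faster rates.

\subsection{Lognormal coefficients}
Let $a=\exp(\sum_jx_j\phi_j)$ with Gaussian inputs. We use a result of Bachmayr, Cohen, DeVore and Migliorati \cite[Theorems 3.3 and 4.2]{bcdm}. If $B\in\mathbb N$ and the positive numbers $\tau_j$ satisfy $\sum_j\tau_j\|\phi_j\|_\infty<(\ln2)/\sqrt B$ and $\sum_je^{-\tau_j^2}<\infty$, then the Hermite coefficients of $u$ satisfy
\[
\sum_\n\ \prod_j\Big(\sum_{l=0}^B\binom{n_j}{l}\tau_j^{2l}\Big)\|\hat u_\n\|_{H_0^1}^2<\infty .
\]
Fix $0<2\gamma<\min(\alpha-1,1)$, and take $\tau_j=c_B(j+1)^{2\gamma}$ with $c_B$ small. In each factor keep only the term $l=\min(n_j,B)$. Then $\binom{n_j}{l}\ge\max(1,n_j/B)^B$, and $\tau_j^2\ge(j+1)^{2\gamma}$ for all but finitely many $j$. So the product is at least $c_B'\langle\n\rangle_B^{2\gamma}$, and \eqref{eq:S} holds. Theorem~\ref{thm:main} therefore applies to this model, although its inputs and outputs may be unbounded.

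\subsection{Comparison to the histogram method}
The estimator in Theorem~\ref{thm:main}(ii) is a moving-window histogram. With $N$ independent samples and windows of width $\tau$ in a bounded range, the usual bound on the sampling error in $L^1$ is $(N\tau^m)^{-1/2}$. With the sample of Theorem~\ref{thm:sampler}, it is $N^{-1/2+\delta}$ for any prescribed polynomially small $\tau$. The usual trade-off between bias and variance thus no longer affects the exponent.

The same holds in the tails. Let $m=1$ and $f\in\cH_v$, and consider the failure probability $P=\varrho(f>y)$. By Lemma~\ref{lem:besov}, $\mu([y-t,y+t])\le Ct^\beta$. Theorem~\ref{thm:main}(iii), applied with a large enough $A$, then gives the following. For every fixed $A_0$ and all large $N$,
\[
\E\,|\hat P/P-1|\le2N^{-1/2+\delta}\qquad\text{whenever }P\ge N^{-A_0}.
\]
Plain Monte Carlo needs about $1/P$ evaluations to observe a single failure.

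\subsection{Limitations}
The results are asymptotic. The thresholds on $N$ in our proofs are very large, the post-processing handles polynomially many points with a large exponent, and the evaluations of $f$ are taken to be exact. We do not claim that the algorithms are practical in this form. We have also not determined the true size of the factors $N^{o(1)}$, or the optimal randomized rate in $W_p$ for $p>1$.

\end{document}
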